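# Curvature-Matched Moreau Enhancement and the Exact Statistical Price of Overall Convexity for Non-quadratic Data Fidelities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Moreau enhanced models reduce the underestimation caused by a convex regularizer while keeping the cost function convex. With a non-quadratic data fidelity, the existing design uses only the smallest curvature of the loss, which often vanishes. We introduce an overall convex model that uses almost all of the local curvature, and solve it without inner loops. We then find the signal strength that overall convex models need to attain the oracle rate.

Let an $s$-sparse unit vector in $\mathbb R^n$, with nonzero entries of size at least $\alpha\sqrt{2\log(n/s)/m}$, be observed through $m$ Gaussian measurements and a smooth log-concave channel with monotone likelihood ratio. The proposed model has squared error $O_P(s/m)$ for $\alpha>\mathcal I^{-1/2}$, where $\mathcal I$ is the Fisher information. No estimator does so below this level. If the regularizer must be independent of the observation, but is otherwise arbitrary, the critical level over all regular losses is exactly $\mathcal G^{-1/2}$. Here $\mathcal G$ is the summed autocovariance of the Gibbs sampler of the channel. The two levels agree precisely for natural exponential families, and their ratio can be arbitrarily large.

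## 1 Introduction

Many inverse problems ask for a sparse signal $x^\star\in\mathbb R^n$ from independent observations
$$y_i\sim p(\cdot\mid [Ax^\star]_i),\qquad i=1,\dots,m. \tag{1.1}$$
The matrix $A\in\mathbb R^{m\times n}$ is known, and the *channel* $p$ may describe additive noise, photon counting, clipping or quantization. The usual estimate minimizes $f\circ A+\mu\Psi\circ\mathfrak L$, with a convex loss $f(u)=\sum_if_i(u_i)$ and a convex regularizer such as the $\ell_1$ norm. Such a regularizer shrinks the nonzero entries.

The GMC model [2] and the LiGME model [3] counter this shrinkage with a nonconvex regularizer whose negative curvature is absorbed by a quadratic loss. Yata, Kume and Yamada [1] carried the idea over to smooth convex losses. For separable losses their design is as follows.

**Problem 1** (cLiGME-SCF [1]). Let $C$ be a closed convex set on which each $[Ax]_i$ stays in an interval $\Pi_i$. Consider
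$$\operatorname*{minimize}_{x\in C}\ f(Ax)+\mu\Psi(\mathfrak Lx)-\mu\min_v\Big[\Psi(v)+\tfrac12\|B(\mathfrak Lx-v)\|^2\Big],$$
where overall convexity is ensured by choosing $B$ with
$$\mu\mathfrak L^\top B^\top B\mathfrak L\preceq A^\top\Lambda A,\qquad \Lambda:=\operatorname{diag}\Big(\inf_{\Pi_i}f_i''\Big). \tag{1.2}$$

Thus only the smallest curvature of each $f_i$ is used. In the Poisson example of [1], $\Pi_i=[5,40]$, and the curvature at $5$ is 64 times $[\Lambda]_{i,i}$. For clipped samples, $[\Lambda]_{i,i}=0$. Moreover, the benefit of the enhancement is shown in [1] only by experiments. This raises two questions.

- **(Q1)** Can an overall convex model use the curvature that the loss has at the unknown signal, and still be solved without inner loops?
- **(Q2)** How large must the entries of $x^\star$ be before an overall convex model attains the error rate of an oracle that knows their positions? Does overall convexity have a statistical price?

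We answer (Q1) affirmatively by Problem 2 and Theorem 1.

For (Q2), let $A$ be Gaussian and let the nonzero entries of $x^\star$ have size at least $\alpha\sqrt{2\log(n/s)/m}$. Start from $U_0\sim N(0,1)$. Obtain $U_{k+1}$ by sending $U_k$ through the channel and then sampling from the posterior under the prior $N(0,1)$. We call
$$\mathcal G:=\sum_{k\ge1}\mathbb E[U_0U_k] \tag{1.3}$$
the *Gibbs information* of the channel, and write $\mathcal I$ for its averaged Fisher information. Above the critical levels below, the squared error can be made $O_P(s/m)$. Below them, it is at least of order $s\log(n/s)/m$ (Theorem 4 and Corollary 1).

| Class of estimators | Critical level of $\alpha$ |
|---|---|
| All estimators | $\mathcal I^{-1/2}$ |
| Problem 2 with the likelihood loss | $\mathcal I^{-1/2}$ |
| Overall convex models with any regular loss and any regularizer independent of $y$ | $\mathcal G^{-1/2}$ |
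| Problem 1 with a regular likelihood loss, a regularizer independent of $y$, and $\Lambda\preceq\lambda_0\mathrm{Id}$ | at least $\sqrt{\mathcal I}/\lambda_0$ |

We also show that $\mathcal G\le\mathcal I$, with equality exactly for natural exponential families. For every other channel, an optimal overall convex model must let its regularizer depend on $y$. Dependence through the functions $f_i''$ is enough.

**Remark 1** (Related works).

(a) Non-quadratic smoothing functions and losses are treated in [4] by a difference-of-convex algorithm with inner loops. Bregman data fidelities appear in [5], with an algorithm for the quadratic case. The Bregman relaxations of $\ell_0$ in [6] preserve global minimizers, but are not convex for general $A$. A regularizer that depends on $y$ through $\Lambda$ is already used in [1].

(b) Oracle properties are classical for nonconvex costs and multistage procedures [7, 8, 9]. Error bounds for a GMC model with quadratic loss are given in [10]. The transition at $\sigma\sqrt{2\log(n/s)}$ in the Gaussian sequence model is due to Ndaoud [11]. Our lower bound for all estimators is its expected analogue and uses a standard Fano argument.

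(c) Lower bounds for least squares with convex penalties are proved in [12, 13, 14]. They do not cover nonconvex regularizers adapted to $A$, which are the subject of (Q2).

(d) We use Tseng's splitting [15], Marton's coupling [16, 17], the operator description of the Gibbs sampler [18], the resolvent approximation of Kipnis and Varadhan [19], and matching losses [20].

Section 2 collects known facts. Section 3 presents the model and the algorithm. Section 4 determines the critical levels, and Section 5 applies them to concrete channels. Longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $a_i\in\mathbb R^n$ is the $i$-th row of $A$. The set of proper lower semicontinuous convex functions is $\Gamma_0$. The symbols $\iota_C$, $P_C$ and $\operatorname{Prox}$ denote indicator function, metric projection and proximity operator. For a function of $(y,u)$, primes are derivatives in $u$. The Huber function is
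$$H_\delta(t):=\begin{cases}t^2/2,&|t|\le\delta,\\ \delta|t|-\delta^2/2,&|t|>\delta.\end{cases}$$
Relative entropy is $\mathrm{KL}$ and mutual information is $I(\cdot\,;\cdot)$.

### 2.2 Selected elements in probability and information theory

**Fact 1** (See, e.g., [21]). Let $(a_i,y_i)$ be i.i.d. with $a_i\sim N(0,\mathrm{Id})$. Let $\mathcal B$ be a symmetric subset of the unit ball, and put $w(\mathcal B):=\mathbb E\sup_{h\in\mathcal B}\langle a_1,h\rangle$.

(a) (Chevet's inequality.) $\mathbb E\sup_{h\in\mathcal B}\|Ah\|\le\sqrt m+w(\mathcal B)$.

(b) (Symmetrization and contraction.) If $F_i=F(a_i,y_i,\cdot)$ is $\beta$-Lipschitz and vanishes at $0$, then
$$\mathbb E\sup_{h\in\mathcal B}\Big|\frac1m\sum_i\big(F_i([Ah]_i)-\mathbb EF_i([Ah]_i)\big)\Big|\le\frac{4\beta\,w(\mathcal B)}{\sqrt m}.$$

**Fact 2** ([22]). Let $j=(j_1,\dots,j_k)$ have independent entries, each uniform on $N$ points. Let $X$ have conditional law $Q_j$ and marginal law $\bar Q$.

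(a) If $j_l$ can be estimated from $X$ with error probability $e_l$, then $I(j;X)\ge\sum_l[(1-e_l)\log N-\log2]$.

(b) $I(j;X)+\mathrm{KL}(\bar Q\|P)=\mathbb E\,\mathrm{KL}(Q_j\|P)$ for every law $P$.

**Fact 3** ([16, 17]). Let $P=\bigotimes_iP_i$ and $Q$ be laws on $\mathbb R^m$. There is a coupling of $X\sim P$ and $\tilde X\sim Q$ with
$$\sum_i\mathbb E\big[\mathbb P(X_i\ne\tilde X_i\mid X)^2+\mathbb P(X_i\ne\tilde X_i\mid\tilde X)^2\big]\le2\,\mathrm{KL}(Q\|P).$$

*Proof.* We recall the argument, since we need one coupling for both terms. Assume $Q\ll P$. For $i=1,\dots,m$, couple $P_i$ maximally with $Q(\cdot\mid\tilde X_{<i})=r_iP_i$. Then $\mathbb P(X_i\ne\tilde X_i\mid\tilde X)=(1-1/r_i(\tilde X_i))_+$. Since $X_{>i}$ is independent of the first $i$ pairs,
$$\mathbb P(X_i\ne\tilde X_i\mid X)=\mathbb E[(1-r_i(X_i))_+\mid X_{\le i}].$$
Now use Jensen's inequality, the bound $(r-1)^2/\max(r,1)\le2(r\log r-r+1)$, and the chain rule for $\mathrm{KL}$. ∎

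**Fact 4** (Monotone likelihood ratio [23]). Let $Y\sim p(\cdot\mid U)$ with $p>0$. Suppose that $p(y\mid u_2)/p(y\mid u_1)$ is nondecreasing in $y$ whenever $u_1<u_2$. Then $\mathbb E[t(Y)\mid U=\cdot\,]$ and $\mathbb E[\varphi(U)\mid Y=\cdot\,]$ are nondecreasing for all bounded nondecreasing $t$ and $\varphi$.

## 3 Curvature-matched model and its proximal splitting type algorithm

### 3.1 Overall convexity condition and existence of minimizer

**Problem 2** (Curvature-matched Moreau enhanced model). Let $\Pi=\prod_i\Pi_i$, where $\Pi_i$ is a compact interval of length $W_i$. Let $f_i\in C^2(\Pi_i)$ be convex, let $\Psi\in\Gamma_0$ be coercive, and let $\mu>0$. Assume that $\ker A\cap\ker\mathfrak L=\{0\}$, and that some $x$ satisfies $Ax\in\operatorname{int}\Pi$ and $\mathfrak Lx\in\operatorname{ri}\operatorname{dom}\Psi$.

Choose $\delta>0$ and nonnegative *profiles* $c_i\in C^2(\Pi_i)$, and set
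$$g:=\mu\Psi\circ\mathfrak L+\iota_\Pi\circ A,\qquad D(u,w):=\sum_ic_i(u_i)H_\delta(u_i-w_i).$$
Consider
$$\operatorname*{minimize}_{x\in\operatorname{dom}g}\ J(x):=f(Ax)+g(x)-\min_v\big[g(v)+D(Ax,Av)\big]. \tag{3.1}$$

The weight $c_i$ is evaluated at the outer variable, so the inner problem is convex. The Huber function limits the extra curvature produced by differentiating this weight.

**Proposition 1.** Assume the *overall convexity condition*
$$c_i+\delta\big(2|c_i'|+W_i|c_i''|\big)\le f_i''\quad\text{on }\Pi_i,\qquad i=1,\dots,m. \tag{3.2}$$

(a) $\phi(u,w):=f(u)-D(u,w)$ is convex in $u$ and concave in $w$, with Lipschitz gradient on $\Pi\times\Pi$.

(b) $J=\max_v\mathcal J(\cdot,v)$ is convex, where $\mathcal J(x,v):=\phi(Ax,Av)+g(x)-g(v)$.

(c) $\mathcal J$ has a saddle point on $(\operatorname{dom}g)^2$. The first component of every saddle point minimizes $J$.

*Proof.* **(a)** Concavity in $w$ and the Lipschitz property are immediate. We have $0\le H_\delta''\le1$, $|H_\delta'|\le\delta$ and $H_\delta(t)\le\delta|t|$. Hence, for every $w$ and almost every $u_i$,
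$$\partial_{u_i}^2\phi=f_i''-c_iH_\delta''-2c_i'H_\delta'-c_i''H_\delta\ \ge\ f_i''-c_i-\delta\big(2|c_i'|+W_i|c_i''|\big)\ \ge\ 0. \tag{3.3}$$

**(b)** The function $g\in\Gamma_0$ is coercive, so the maximum is attained. A maximum of convex functions is convex.

**(c)** Sion's theorem [24] gives a saddle point on the square of the compact convex set $\{g\le\min g+2\max|\phi|\}$. For either player, a point outside this set is worse than a minimizer of $g$. So this is a saddle point on $(\operatorname{dom}g)^2$. For any saddle point $(\bar x,\bar v)$, we have $J(\bar x)=\mathcal J(\bar x,\bar v)\le\mathcal J(x,\bar v)\le J(x)$. ∎

Condition (3.2) allows $c_i$ to be arbitrarily close to $f_i''$.

**Lemma 1** (Construction of profiles). Let $\varphi:\mathbb R\to[0,\infty)$ be continuous. For $r>0$, fix a $C^2$ probability density $k_r$ supported in $[-r,r]$, and put
$$c:=k_r*\min\Big\{\tfrac1r,\ \big(\min_{|t|\le r}\varphi(\cdot+t)-r\big)_+\Big\}.$$
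Then $0\le c\le(\varphi-r)_+$, and $c\to\varphi$ locally uniformly as $r\downarrow0$. With $C_0>0$ depending only on $r$ and $k_r$,
$$c+|c'|\le C_0,\qquad |c'|+|c''|\le C_0(\varphi-c). \tag{3.4}$$

*Proof.* On $[u-r,u+r]$, the function convolved with $k_r$ is at most $(\varphi(u)-r)_+$. If $\varphi(u)\le r$, then $c,c',c''$ vanish at $u$. Otherwise $\varphi(u)-c(u)\ge r$. The functions $c,c',c''$ are bounded in terms of $r$ and $k_r$. Convergence follows from local uniform continuity. ∎

Extend $f_i''$ by constants outside $\Pi_i$ and take it as $\varphi$. Then (3.2) holds whenever $\delta C_0\max(2,W_i)\le1$.

**Remark 2.**

(a) For constant $c_i$ and $\delta\ge\max_iW_i$, condition (3.2) reads $c_i\le\inf_{\Pi_i}f_i''$. With $\mathfrak L=\mathrm{Id}$, we recover Problem 1 with $\mu B^\top B=A^\top\operatorname{diag}(c_i)A$, except that $v$ is constrained as well.

(b) For the Poisson loss $f_i(u)=u-y_i\log u$ on $[l,h]$ with $l>0$, the profile $c_i=\theta f_i''$ satisfies (3.2) if $\theta\,[1+\delta(4/l+6(h-l)/l^2)]\le1$. Every $\theta\in(0,1)$ is possible.

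(c) Taking the Bregman distance of $f$ as $D$ would also make $J$ convex, but the inner problem would in general be nonconvex. For the logistic loss this distance is bounded and nonconstant in $w$.

### 3.2 Algorithm

Write $\mathbf x=(x,u,z)$ and $\mathbf v=(v,w,\tilde z)$. Put $E\mathbf x:=(Ax-u,\mathfrak Lx-z)$. For $\xi=(\mathbf x,\mathbf v,\mathbf p,\mathbf q)$, define
$$G(\xi):=\iota_\Pi(u)+\mu\Psi(z)+\iota_\Pi(w)+\mu\Psi(\tilde z).$$
On $\mathcal C:=\{\xi: u,w\in\Pi\}$, define
$$F(\xi):=\big((0,\nabla_u\phi,0)+E^\top\mathbf p,\ \ (0,-\nabla_w\phi,0)+E^\top\mathbf q,\ \ -E\mathbf x,\ \ -E\mathbf v\big).$$

**Theorem 1.** Assume (3.2). Let $\beta_F$ be a Lipschitz constant of $F$, let $0<\gamma<1/\beta_F$, and let $\xi_0\in\mathcal C$. The iteration
$$\bar\xi_k:=\operatorname{Prox}_{\gamma G}(\xi_k-\gamma F\xi_k),\qquad \xi_{k+1}:=P_{\mathcal C}\big(\bar\xi_k-\gamma(F\bar\xi_k-F\xi_k)\big)$$
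converges, and its $x$-component converges to a global minimizer of (3.1).

*Proof.* See Appendix A. ∎

Each step uses only matrix–vector products, scalar functions and $\operatorname{Prox}_{\gamma\mu\Psi}$.

## 4 Critical signal levels of overall convex models

### 4.1 Setting

Let $p(y\mid u)=e^{-\ell_0(y,u)}>0$ be densities with respect to a $\sigma$-finite measure $\nu$ on a Borel set $\mathcal Y\subset\mathbb R$. Let $U\sim N(0,1)$ and $Y\sim p(\cdot\mid U)$. Under $\mathbb E$, a function of $(y,u)$ written without arguments is evaluated at $(Y,U)$.

**Assumption 1** (Channel). The channel does not depend on $n$. With the score $\psi:=-\ell_0'$, the following hold.

(i) $\ell_0(y,\cdot)\in C^2$ and $0\le\ell_0''(y,u)\le Ce^{C|u|}$ for a constant $C$. The map $u\mapsto p(\cdot\mid u)$ is continuously differentiable in $L^1(\nu)$.

(ii) $\mathbb E\psi^8<\infty$, and $\mathcal I:=\mathbb E\psi^2=\mathbb E\ell_0''>0$.

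(iii) $\psi(y,u)$ is nondecreasing in $y$.

Condition (i) gives $\mathbb E[\psi\mid U]=0$, and (iii) gives the hypothesis of Fact 4.

**Assumption 2** (Measurements). The entries of $A$ are i.i.d. $N(0,1)$, and $y$ follows (1.1) given $A$. The integers $m,s\ge2$ depend on $n\to\infty$, with
$$n/s\to\infty,\qquad s\log(n/s)\log^2(mn)=o(m).$$

Both assumptions are in force from now on. They allow $m\ll n$. Put $\tau:=\sqrt{2\log(n/s)/m}$ and, for $\alpha>0$,
$$\Theta(\alpha):=\{x:\ \|x\|=1,\ \|x\|_0\le s,\ |x_j|\ge\alpha\tau\text{ whenever }x_j\ne0\}.$$
Any other fixed norm of the signal can be absorbed into the channel.

**Definition 1.** Let $\operatorname{err}:=\|\hat x-x^\star\|^2+\|A(\hat x-x^\star)\|^2/m$ for an estimator $\hat x=\hat x(A,y)$.

(a) It *attains the oracle rate at level $\alpha$* if $\operatorname{err}=O_P(s/m)$ along every sequence $x^\star\in\Theta(\alpha)$.

(b) It *fails at level $\alpha$* if, for some $\theta>0$ and some sequence $x^\star\in\Theta(\alpha)$,
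$$\liminf_n\mathbb P\big(\operatorname{err}\ge\theta s\log(n/s)/m\big)>0.$$

For a model, these terms refer to every measurable selection of minimizers. Errors are infinite when there is no minimizer.

**Definition 2.** A *loss* is a measurable function $\ell(y,u)$ that is $C^2$ in $u$ and does not depend on $n$ or $A$. Put $V:=\mathbb E\operatorname{Var}(\ell'\mid U)$.

(a) The loss is *centered* if $\mathbb E(\ell')^4<\infty$ and $\mathbb E[\ell'\mid U]=0$.

(b) The loss is *regular* if $V>0$, the function $\kappa(u):=\inf_y\ell''(y,u)$ is finite and continuous, $\ell''-\kappa$ is bounded, and $\mathbb E(M'-\ell')^4<\infty$ for $M''=\kappa$.

A regular loss need not be convex, centered, or related to the likelihood.

### 4.2 Upper bound for the proposed model

**Theorem 2.** Let $\ell$ be a convex centered loss. Let $c(y,u)\ge0$ be measurable and $C^2$ in $u$, with $\mathbb Ec<\mathbb E\ell''$. Assume that each $c(y,\cdot)$ satisfies (3.4) with $\varphi=\ell''(y,\cdot)$ and a common $C_0$. Suppose that
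$$\sqrt V<\lambda<\alpha\,\mathbb Ec. \tag{4.1}$$
In Problem 2 take $\Psi=\|\cdot\|_1$, $\mathfrak L=\mathrm{Id}$, $f_i=\ell(y_i,\cdot)$, $c_i=c(y_i,\cdot)$, and
$$\Pi_i=[-b,b],\qquad b=2\sqrt{\log m},\qquad\delta=\frac1{4C_0b},\qquad\mu=\lambda m\tau.$$
Then (3.2) holds for every $A$ and $y$, and the model attains the oracle rate at level $\alpha$.

Such $c$ and $\lambda$ exist whenever $\alpha\,\mathbb E\ell''>\sqrt V$. If $\ell''$ does not depend on $y$, then $c$ can be chosen not to depend on $y$.

*Proof.* See Appendix B. ∎

The left inequality in (4.1) makes the $\ell_1$ term dominate the noise off the support. The right inequality makes the enhancement cancel the $\ell_1$ shrinkage on the support.

### 4.3 Lower bound for arbitrary regularizers

Consider the models
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ J_y(x):=\sum_i\ell(y_i,[Ax]_i)+R(x). \tag{4.2}$$
Here $R:\mathbb R^n\to(-\infty,\infty]$ is any proper function that does not depend on $y$. It may depend on $A$, $s$, $\alpha$ and the channel, may contain constraints, and need not be computable. We call (4.2) *overall convex* if $J_y$ is convex for every $y\in\mathcal Y^m$.

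For $T(y,u)$ with $\mathbb ET^2<\infty$, put
$$K(T):=\mathbb E[UT],\qquad V(T):=\mathbb E\operatorname{Var}(T\mid U).$$

**Theorem 3.** Let $\ell$ be a loss, fix $M\in C^2(\mathbb R)$, and set $T:=M'-\ell'$. Assume that $T(y,\cdot)$ is Lipschitz uniformly in $y$, that $\mathbb ET^4<\infty$, and that $V(T)>0$. If $R+\sum_iM([A\,\cdot]_i)$ is convex and
$$\alpha K(T)<\sqrt{V(T)},$$
then (4.2) fails at level $\alpha$. More precisely, there is $\theta>0$, independent of $R$, such that
$$\liminf_n\ \sup_{x^\star\in\Theta(\alpha)}\mathbb P\big(\|A(\hat x-x^\star)\|^2\ge\theta s\log(n/s)\big)\ge\tfrac13 .$$

*Proof.* See Appendix C. ∎

The only property of $R$ used in the proof is monotonicity of the subdifferential of $R+\sum_iM([A\,\cdot]_i)$. The estimation error need not be sparse and can be correlated with the noise. We control this correlation by coupling the observations of two signals under the same $A$.

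### 4.4 Gibbs information and the critical levels

Optimizing Theorem 3 over the loss leads to the series (1.3).

**Proposition 2.**

(a) If $\mathbb ET^2<\infty$ and $T(y,u)$ is nonincreasing in $u$, then $K(T)\le\sqrt{\mathcal G\,V(T)}$.

(b) The supremum of $K(t)/\sqrt{V(t)}$ over bounded nondecreasing $t=t(y)$ with $V(t)>0$ is $\sqrt{\mathcal G}$.

(c) $0<\mathcal G\le\mathcal I$. Equality holds if and only if the channel is a natural exponential family, that is,
$$p(y\mid u)=p_0(y)\,e^{t(y)u-M(u)}\quad\text{for all $u$ and $\nu$-almost every $y$,}$$
with some functions $p_0$, $t$ and $M$.

*Proof.* See Appendix D. ∎

**Theorem 4** (Price of overall convexity).

(a) If $\alpha>\mathcal I^{-1/2}$, an instance of Problem 2 with the loss $\ell_0$ satisfies (3.2) and attains the oracle rate at level $\alpha$. If $\alpha<\mathcal I^{-1/2}$, every estimator fails at level $\alpha$.

(b) If $\alpha>\mathcal G^{-1/2}$, an overall convex model (4.2) with a regular loss attains the oracle rate at level $\alpha$. It can be taken to be an instance of Problem 2 satisfying (3.2).

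(c) If $\alpha<\mathcal G^{-1/2}$, every overall convex model (4.2) with a regular loss fails at level $\alpha$.

*Proof.* **(Proof of (a))** The loss $\ell_0$ is convex and centered, with $V=\mathbb E\ell_0''=\mathcal I$. So Theorem 2 gives the first claim. The second is proved in Appendix E.

**(Proof of (b))** By Proposition 2(b), choose a bounded nondecreasing $t$ with $\alpha K(t)>\sqrt{V(t)}>0$. Define
$$M'(u):=\mathbb E[t(Y)\mid U=u],\qquad \ell(y,u):=M(u)-t(y)u.$$
By Assumption 1 and Fact 4, this loss is convex, centered and regular, with $V=V(t)$. Gaussian integration by parts gives $\mathbb E\ell''=\mathbb E[UM'(U)]=K(t)$. Since $\ell''=M''$ does not depend on $y$, Theorem 2 applies with a regularizer that does not depend on $y$.

**(Proof of (c))** Let $M''=\kappa$. We claim that $R+\sum_iM([A\,\cdot]_i)$ is convex. The set $\operatorname{dom}R=\operatorname{dom}J_y$ is convex. Fix $\epsilon>0$ and $x_0\in\operatorname{dom}R$. Choose $y_i$ with $\ell''(y_i,u)<\kappa(u)+\epsilon$ at $u=[Ax_0]_i$. By continuity this also holds nearby. Hence, near $x_0$, the function
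$$R+\sum_iM([A\,\cdot]_i)+\tfrac\epsilon2\|A\cdot\|^2$$
is $J_y$ plus a convex function. It is therefore locally convex on $\operatorname{dom}R$, and so convex. Letting $\epsilon\downarrow0$ proves the claim.

The function $T=M'-\ell'$ is Lipschitz and nonincreasing in $u$. Proposition 2(a) gives $\alpha K(T)\le\alpha\sqrt{\mathcal G\,V(T)}<\sqrt{V(T)}$, so Theorem 3 applies. ∎

## 5 Applications

### 5.1 Photon counts and binary observations

We first bound what a constant curvature budget can achieve.

**Corollary 1.** Let $\ell$ be convex, centered and regular, and let $\lambda_0\ge0$. If $R+\frac{\lambda_0}2\|A\cdot\|^2$ is convex and $\alpha\lambda_0<\sqrt V$, then (4.2) fails at level $\alpha$.

*Proof.* Apply Theorem 3 with $M''=\lambda_0+(\kappa-L)_+$. Regularity gives its Lipschitz and moment conditions. Since $\ell$ is centered, $K(T)=\mathbb E[UM'(U)]=\mathbb EM''(U)<\infty$. This tends to $\lambda_0$ as $L\to\infty$. ∎

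By [1, Proposition 2(a)], the regularizer of Problem 1 has this convexity property whenever (1.2) holds with $\Lambda\preceq\lambda_0\mathrm{Id}$.

Now consider $Y\sim\operatorname{Poisson}(e^U)$, or the logistic channel, with the likelihood loss. On the box $[-b,b]^m$ we have $\Lambda\preceq e^{-b}\mathrm{Id}$, and $\Lambda$ does not depend on $y$. This box contains $Ax^\star$ with high probability only if $b\to\infty$. On such boxes, Problem 1 therefore fails at **every** level $\alpha$, for all $\Psi,\mathfrak L,\mu,B$ chosen independently of $y$.

In contrast, Problem 2 attains the oracle rate for all $\alpha>\mathcal I^{-1/2}$, and its regularizer is also independent of $y$. For the Poisson channel this level is $e^{-1/4}$.

### 5.2 Additive non-Gaussian noise

Let $Y=U+\varepsilon$ satisfy Assumption 1, where $\varepsilon$ has mean zero and variance $\sigma^2$. Consider a loss $\rho(y-u)$ with $\rho$ convex and non-affine and $\rho''$ bounded. Then $\kappa=\inf\rho''$ and $T=\kappa u+\rho'(y-u)$, so
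$$K(T)=\kappa,\qquad V(T)=\operatorname{Var}\rho'(\varepsilon)\ge\kappa^2\sigma^2 .$$
By Theorem 3 and the claim in the proof of Theorem 4(c), every overall convex model (4.2) with such a loss fails for $\alpha<\sigma$. Least squares succeeds for $\alpha>\sigma$ by Theorem 2.

So, with a regularizer independent of $y$, none of these losses improves on the level of least squares. If $\kappa=0$, as for $\rho=\log\cosh$, the model fails at every level. Problem 2 with the likelihood reaches $\mathcal I^{-1/2}$, which is smaller than $\sigma$ unless the noise is Gaussian.

**Example 1** (The price is unbounded). Let $\varepsilon$ be the sum of a uniform variable on $[-1,1]$ and an independent $N(0,\sigma_0^2)$ variable, with $0<\sigma_0\le1/2$. Its density $p_\varepsilon$ is log-concave and $0\le\ell_0''\le\sigma_0^{-2}$. Assumption 1 holds. We show that $\mathcal I/\mathcal G\to\infty$ as $\sigma_0\to0$. All implied constants below are absolute.

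The function $\sqrt{p_\varepsilon}$ drops by at least a constant over $[1-\sigma_0,1+\sigma_0]$. Hence $\mathcal I=4\int((\sqrt{p_\varepsilon})')^2\gtrsim1/\sigma_0$.

For bounded nondecreasing $t$, we have $K(t)=\int p_Y\,dt$, where the density of $Y$ satisfies $p_Y(y)\le e^{-0.4(|y|-1)_+^2}$. The function $r\mapsto\mathbb E[\varepsilon\mathbf 1_{\varepsilon>r}]$ is nonnegative, and at least $1/16$ on $[-\frac12,\frac12]$. Therefore
$$\mathbb E\big[e^{U^2/5}\varepsilon\,\mathbf 1_{Y>y}\big]\gtrsim e^{-0.3(|y|+1/2)^2}\gtrsim p_Y(y).$$
Integrating against $dt(y)$ and using Cauchy–Schwarz gives $K(t)\lesssim\mathbb E[e^{U^2/5}\varepsilon\,t(Y)]\lesssim\sqrt{V(t)}$. By Proposition 2(b), $\mathcal G\lesssim1$.

### 5.3 Simultaneous declipping and denoising

Let $Y$ be $U+\varepsilon$ clipped to $[-\vartheta,\vartheta]$, with $\varepsilon\sim N(0,\sigma^2)$, as in [1]. Assumption 1 holds, where $\nu$ is Lebesgue measure plus atoms at $\pm\vartheta$.

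Here $\ell_0''=\sigma^{-2}$ for unclipped samples and $0<\ell_0''<\sigma^{-2}$ for clipped samples. So the channel is not a natural exponential family, and $\mathcal G<\mathcal I$. Problem 2 uses the curvature of the clipped samples and reaches the optimal level $\mathcal I^{-1/2}$. The declipping regularizer of [1] depends on which samples are clipped, so Theorem 3 makes no claim about that particular model.

## 6 Conclusion

A Huber kernel weighted by the curvature of the loss gives an overall convex model with an inner-loop free algorithm. This model attains the oracle rate down to the signal level at which every estimator fails. For regularizers independent of the observation, the Fisher information in that level is replaced by the Gibbs information. The two agree only for natural exponential families.

The results of Section 3 hold for general $A$, $\Psi$ and $\mathfrak L$. The statistical results are asymptotic, and concern sparse signals, Gaussian measurements and a loss fixed as $n$ grows. They do not cover the critical values themselves.

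## Appendix A. Proof of Theorem 1

By Proposition 1(a), $F$ is monotone and Lipschitz on $\mathcal C$. The relative interior condition in Problem 2 permits the subdifferential sum rule [25, Theorem 23.8]. Hence $(x,v)$ is a saddle point of $\mathcal J$ if and only if it extends to a zero of $F+\partial G$. Such a zero $\xi^\diamond$ exists by Proposition 1(c).

The rest is Tseng's argument [15]. Put $\tilde\xi_k:=\bar\xi_k-\gamma(F\bar\xi_k-F\xi_k)$. Then $(\xi_k-\tilde\xi_k)/\gamma\in(F+\partial G)\bar\xi_k$, so $\langle\xi_k-\tilde\xi_k,\bar\xi_k-\xi^\diamond\rangle\ge0$. Since $\xi^\diamond\in\mathcal C$,
$$\|\xi_{k+1}-\xi^\diamond\|^2\le\|\tilde\xi_k-\xi^\diamond\|^2\le\|\xi_k-\xi^\diamond\|^2-(1-\gamma^2\beta_F^2)\|\xi_k-\bar\xi_k\|^2 .$$
Thus $(\xi_k)$ is bounded, $\xi_k-\bar\xi_k\to0$ and $\xi_k-\tilde\xi_k\to0$. The graph of $\partial G$ is closed, so every cluster point is a zero. Taking one as $\xi^\diamond$ shows that the whole sequence converges. Proposition 1(c) completes the proof. ∎

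## Appendix B. Proof of Theorem 2

### B.1 Preliminary lemmas

Fix a sequence $x^\star\in\Theta(\alpha)$. Let $S$ be its support, $\zeta:=\operatorname{sign}(x^\star)$ and $u:=Ax^\star$. Put $\varrho:=\sqrt{s/m}$ and $\eta:=\sqrt s\,\tau$. Assumption 2 gives
$$\varrho=o(\eta),\qquad\eta^2=o(\varrho),\qquad\eta\sqrt{\log m}=o(\delta),\qquad\delta\to0. \tag{B.1}$$
Define the norm $\|h\|_S:=\max(\|h\|,\|h_{S^c}\|_1/\sqrt s)$, with unit ball $\mathcal B$.

**Lemma B.1.**

(a) $\sup_{h\in\mathcal B}\|Ah\|=O_P(\sqrt m)$.

(b) Let $\mathcal E$ be a fixed set with $\pi:=\mathbb P((Y,U)\in\mathcal E)>0$. With probability tending to one,
$$\frac1m\sum_i\mathbf 1_{\mathcal E}(y_i,u_i)\min([Ah]_i^2,1)\ge\frac{\pi^3}{16}\quad\text{for all }h\in\mathcal B\text{ with }\|h\|=1.$$

(c) Let $\beta_i$ be a common function, possibly depending on $n$, of $(y_i,u_i,[A\zeta]_i)$, with $\mathbb E\beta_1^4=O(1)$. Then $A^\top\beta/m=\mathbb E[\beta_1a_1]+\xi^{(1)}+\xi^{(2)}$, where
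$$\xi^{(1)}_S=0,\qquad\|\xi^{(1)}\|_\infty\le\big((\mathbb E\beta_1^2)^{1/2}+o_P(1)\big)\tau,\qquad\|\xi^{(2)}\|=O_P(\varrho).$$

*Proof.* Let $Z\sim N(0,\mathrm{Id})$ in $\mathbb R^n$ and $t:=\sqrt{2\log(n/s)}$. Let $Z^{(1)}$ be zero on $S$, and equal to $Z$ clipped to $[-t,t]$ elsewhere. Since $\mathbb E(|Z_j|-t)_+^2\le e^{-t^2/2}=s/n$, we have $\mathbb E\|Z-Z^{(1)}\|^2\le2s$. Hence $w(\mathcal B)\le t\sqrt s+\sqrt{2s}=o(\sqrt m)$.

Part (a) now follows from Fact 1(a).

In (b), $\mathbb P(|[Ah]_i|<\pi/2)\le\pi/2$, so each summand has mean at least $\pi^3/8$. Fact 1(b) gives the claim.

For (c), let $P$ project onto $\operatorname{span}(x^\star,\zeta)$. The matrix $A(\mathrm{Id}-P)$ is independent of $(AP,y)$. On an enlarged probability space we may therefore write $(\mathrm{Id}-P)A^\top\beta=\|\beta\|(\mathrm{Id}-P)Z$. Chebyshev's inequality gives
$$PA^\top\beta/m=\mathbb E[\beta_1a_1]+O_P(m^{-1/2}),\qquad\|\beta\|^2/m=\mathbb E\beta_1^2+o_P(1).$$
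Also $\|PZ\|=O_P(1)$. Take $\xi^{(1)}:=\|\beta\|Z^{(1)}/m$. ∎

**Lemma B.2.** Let $\operatorname{sign}(x)=\zeta$, and let
$$\Gamma(h):=\frac1m\sum_i\varphi_i([Ah]_i)+\lambda\tau\|x+h\|_1$$
with random convex $\varphi_i:\mathbb R\to(-\infty,\infty]$. Let $\mathcal E$ and $\beta$ be as in Lemma B.1, with
$$\|\mathbb E[\beta_1a_1]+\lambda\tau\zeta\|=O(\varrho),\qquad\limsup\mathbb E\beta_1^2<\lambda^2 .$$
Fix $r_0>0$. Suppose that, with probability tending to one, all $\varphi_i(0)$ are finite and
$$\varphi_i(t)\ge\varphi_i(0)+\beta_it+\tfrac{r_0}4\mathbf 1_{\mathcal E}(y_i,u_i)\min(t^2,\delta^2/4)\quad\text{for all }i,t. \tag{B.2}$$
Then $\Gamma(0)-\inf\Gamma=O_P(\varrho^2)$. Moreover, every random $h$ with $\Gamma(h)\le\Gamma(0)+O_P(\varrho^2)$ satisfies $\|h\|_S=O_P(\varrho)$.

*Proof.* Use $\|x+h\|_1\ge\|x\|_1+\langle\zeta,h\rangle+\|h_{S^c}\|_1$ and Lemma B.1(c). There are a constant $\lambda_1>0$ and a nonnegative variable $X=O_P(\varrho)$ such that, with probability tending to one, for all $h$,
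$$\Gamma(h)-\Gamma(0)\ge\lambda_1\tau\|h_{S^c}\|_1+\frac{r_0}{4m}\sum_i\mathbf 1_{\mathcal E}(y_i,u_i)\min([Ah]_i^2,\delta^2/4)-X\|h\|. \tag{B.3}$$
Put $\theta_1:=r_0\pi^3/128$. Fix $r>0$ and let $\|h\|_S=r\varrho$. There are two cases.

- If $\|h\|=r\varrho$, the second term of (B.3) is at least $2\theta_1r^2\varrho^2$. This follows from Lemma B.1(b), because $r\varrho\le\delta/2$ for large $n$.
- Otherwise $\|h_{S^c}\|_1=\sqrt s\,r\varrho$. The first term is then $\lambda_1\eta r\varrho$, which exceeds $2\theta_1r^2\varrho^2$ for large $n$ by (B.1).

On the event $X\le\theta_1r\varrho$, we obtain $\Gamma(h)\ge\Gamma(0)+\theta_1r^2\varrho^2$ for $\|h\|_S=r\varrho$. By convexity this extends to $\|h\|_S\ge r\varrho$. For smaller $h$, (B.3) gives $\Gamma(h)\ge\Gamma(0)-\theta_1r^2\varrho^2$. The probability of this event is arbitrarily close to one for large $r$, which proves both claims. ∎

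### B.2 Proof of Theorem 2

**Step 1: convexity and choice of profile.** Since $b\ge1$, (3.4) gives
$$\delta(2|c'|+2b|c''|)\le\tfrac12(\ell''-c).$$
So (3.2) holds, and (3.3) improves to $\partial_{u_i}^2\phi\ge\frac12(\ell''-c)$. The last two claims of the theorem follow from Lemma 1 and Fatou's lemma.

**Step 2: a comparison point.** Put $\kappa_0:=\mathbb Ec>0$ and $\kappa_1:=\mathbb E[U^2c]>0$. Then
$$Q:=\mathbb E[c(y_1,u_1)a_1a_1^\top]=\kappa_0\mathrm{Id}+(\kappa_1-\kappa_0)x^\star x^{\star\top}.$$
Define the deterministic vector
$$v^\circ:=x^\star-\lambda\tau Q^{-1}\zeta=\big(1-\lambda\tau(\kappa_1^{-1}-\kappa_0^{-1})\|x^\star\|_1\big)x^\star-\frac{\lambda\tau}{\kappa_0}\zeta .$$
We have $\tau\|x^\star\|_1\le\eta\to0$ and $\lambda/\kappa_0<\alpha$. Hence $\operatorname{sign}(v^\circ)=\zeta$ for large $n$, and $\|x^\star-v^\circ\|=O(\eta)$.

Put $q:=A(x^\star-v^\circ)$. By (B.1) and Gaussian tail bounds, with probability tending to one,
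$$\|q\|_\infty\le\delta/2,\qquad Ax^\star,\,Av^\circ\in\operatorname{int}\Pi.$$
The pointwise statements below are made on this event.

**Step 3: the inner problem.** Apply Lemma B.2 with $x=v^\circ$ and
$$\varphi_i(t)=c(y_i,u_i)H_\delta(q_i-t),\qquad\beta_i=-c(y_i,u_i)q_i .$$
Then $\mathbb E[\beta_1a_1]=-\lambda\tau\zeta$ and $\mathbb E\beta_1^4\to0$. Condition (B.2) holds with $\mathcal E=\{c\ge r_0\}$, which has positive probability for small $r_0$. Since $m\Gamma(h)=\mu\|v^\circ+h\|_1+D(u,A(v^\circ+h))$, we obtain
$$J(x^\star)\le\mathcal J(x^\star,v^\circ)+O_P(m\varrho^2). \tag{B.4}$$

**Step 4: the outer problem.** Apply Lemma B.2 with $x=x^\star$ and
$$\varphi_i(t)=\ell(y_i,u_i+t)-c(y_i,u_i+t)H_\delta(q_i+t)+\iota_{\Pi_i}(u_i+t),$$
$$\beta_i=\ell'(y_i,u_i)-c(y_i,u_i)q_i-\tfrac12c'(y_i,u_i)q_i^2 .$$
Since $\ell$ is centered, $\|\mathbb E[\beta_1a_1]+\lambda\tau\zeta\|=O(\eta^2)=o(\varrho)$. Also $\mathbb E\beta_1^2\to V<\lambda^2$ and $\mathbb E\beta_1^4=O(1)$. By Step 1, (B.2) holds for large $n$ with
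$$\mathcal E=\Big\{(y,u):\min_{|t|\le r_0}(\ell''-c)(y,u+t)\ge r_0\Big\}.$$
This set has positive probability for small $r_0$, because $\mathbb Ec<\mathbb E\ell''$.

Here $m\Gamma(h)=\mathcal J(x^\star+h,v^\circ)+g(v^\circ)$. Every minimizer $\hat x$ satisfies $\mathcal J(\hat x,v^\circ)\le J(\hat x)\le J(x^\star)$. By (B.4), $\Gamma(\hat x-x^\star)\le\Gamma(0)+O_P(\varrho^2)$. Thus $\|\hat x-x^\star\|_S=O_P(\varrho)$, and Lemma B.1(a) gives $\operatorname{err}=O_P(s/m)$. ∎

## Appendix C. Proof of Theorem 3

Write $K=K(T)$, and let $\beta_T$ be the Lipschitz constant of $T$. We apply $T$ entrywise to vectors.

**Step 1: monotonicity.** The cost $J_y$ is the convex function $R+\sum_iM([A\,\cdot]_i)$ minus a differentiable function with gradient $A^\top T(y,A\,\cdot)$. So $A^\top T(y,A\hat x)$ is a subgradient of that convex function at any minimizer $\hat x$. For minimizers $\hat x^0,\hat x^1$ belonging to observations $y^0,y^1$ and the same $A$, this gives
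$$\big\langle T(y^1,A\hat x^1)-T(y^0,A\hat x^0),\ A\hat x^1-A\hat x^0\big\rangle\ge0. \tag{C.1}$$

**Step 2: two signals.** Put
$$k:=s-1,\qquad N:=\lfloor(n-1)/k\rfloor,\qquad\omega:=\sqrt k\,\tau,\qquad\Omega:=m\omega^2 .$$
Then $\omega\to0$, $\Omega\ge s\log(n/s)\to\infty$, and $\Omega\sim2k\log N$.

Take $k$ disjoint blocks of size $N$ in $\{2,\dots,n\}$. Choose $j_l$ uniformly in the $l$-th block, independently of each other and of $A$. With the standard basis vectors $\mathbf e_j$, set
$$h:=k^{-1/2}\sum_l\mathbf e_{j_l},\qquad\rho:=\sqrt{1-\alpha^2\omega^2},\qquad x^0:=\mathbf e_1,\qquad x^1:=\rho\,\mathbf e_1+\alpha\omega h .$$
Both signals lie in $\Theta(\alpha)$ for large $n$. Write $u^0:=Ax^0$, $u^1:=Ax^1$, $z:=Ah$, and
$$d:=u^1-u^0=\alpha\omega z-(1-\rho)u^0 .$$
Let $P$ be the law of $(A,y)$ under the signal $x^0$.

**Step 3: a tilted observation.** Let $\mathcal A:=\{(y,u):|T(y,u)|\le L\}$ and
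$$\gamma_L:=\mathbf 1_{\mathcal A}\cdot\big(T-\mathbb E[T\mid U=u,\ (Y,U)\in\mathcal A]\big),$$
where a mean over an event of conditional probability zero is read as zero. Then $V_L:=\mathbb E\gamma_L^2=\mathbb E[\gamma_LT]$. Fatou's lemma gives $\liminf_{L\to\infty}V_L\ge V(T)$. Fix $L$ with $V_L>0$ and
$$4g_0:=\alpha\big(\sqrt{V_L}-\alpha K\big)>0 .$$
Put $\gamma:=\gamma_L/\sqrt{V_L}$. This function is bounded and has mean zero under each $p(\cdot\mid u)$.

Fix $\epsilon\in(0,1)$ with $8\alpha L\sqrt\epsilon\le g_0/2$. Choose a bounded odd function $\chi$ such that, for $Z\sim N(0,1)$,
$$\mathbb E[Z\chi(Z)]=1+\epsilon,\qquad\mathbb E\chi(Z)^2\le1+3\epsilon .$$
A multiple of a truncation of the identity will do. Given $(A,h)$, let $\tilde y$ have independent entries with densities
$$\tilde p_i(y):=p(y\mid u_i^0)\big(1+\omega\chi(z_i)\gamma(y,u_i^0)\big).$$
These are positive probability densities for large $n$. Let $Q_h$ be the law of $(A,\tilde y)$ given $h$, and $\bar Q$ its marginal law. We claim that, for large $n$,
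$$\mathrm{KL}(\bar Q\|P)\le2\epsilon\Omega. \tag{C.2}$$

Expanding $(1+t)\log(1+t)$ gives $\mathrm{KL}(Q_h\|P)\le(1+3\epsilon+o(1))\Omega/2$. Next consider the statistics
$$X_j:=m^{-1/2}\sum_i[A]_{i,j}\,\gamma(\tilde y_i,u_i^0).$$
For $j=j_l$, the mean is $(1+\epsilon)\sqrt{2\log(n/s)}$ and the variance is $O(1)$. For the other $j$ in the block, given $(h,\tilde y,u^0)$, the $X_j$ are centered Gaussian with a common variance $1+o_P(1)$. So the largest $X_j$ in a block identifies $j_l$ with probability $1-o(1)$. Fact 2(a) gives $I(h;A,\tilde y)\ge(1-o(1))\Omega/2$, and Fact 2(b) gives (C.2).

**Step 4: two couplings.** For a random vector $X$ and a $\sigma$-field $\mathcal F$, define
$$\mathcal N(X\mid\mathcal F):=\Big(\sum_i\mathbb E\big[\mathbb E(|X_i|\mid\mathcal F)^2\big]\Big)^{1/2}.$$
This quantity is subadditive in $X$ and increases with $\mathcal F$. For an $\mathcal F$-measurable vector $e$,
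$$\mathbb E|\langle X,e\rangle|\le\mathcal N(X\mid\mathcal F)\,(\mathbb E\|e\|^2)^{1/2}. \tag{C.3}$$

*First coupling.* Let $p_i:=p(\cdot\mid u_i^1)$ and $\Upsilon_i:=\log(p_i/\tilde p_i)$. Given $(A,h)$, couple $y_i^1\sim p_i$ with $\tilde y_i\sim\tilde p_i$, independently over $i$. Off the diagonal use the density
$$\big(p_i(y)\tilde p_i(\tilde y)-\tilde p_i(y)p_i(\tilde y)\big)_+\ \le\ p_i(y)\tilde p_i(\tilde y)\big(|\Upsilon_i(y)|+|\Upsilon_i(\tilde y)|\big), \tag{C.4}$$
and put the remaining mass of $p_i$ on the diagonal. The mass leaving $y$ is at most $p_i(y)$. The mass leaving minus the mass entering is $p_i(y)-\tilde p_i(y)$. So this is a coupling.

Put $\Delta^{(1)}:=T(y^1,u^1)-T(\tilde y,u^0)$. Then
$$|\Delta^{(1)}_i|\le\beta_T|d_i|+\big(|T(y_i^1,u_i^0)|+|T(\tilde y_i,u_i^0)|\big)\mathbf 1\{y_i^1\ne\tilde y_i\}.$$
Both values of $T$ here are bounded in $L^4$, since $T$ is Lipschitz and $\tilde p_i\le2p(\cdot\mid u_i^0)$. By Taylor's formula and Assumption 1, for either $r=0$ or $r=1$,
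$$|\Upsilon_i(y)|\le|\psi(y,u_i^r)|\,|d_i|+Ce^{C(|u_i^0|+|u_i^1|)}d_i^2+O(\omega).$$
Hence $\Upsilon_i(y_i^1)$ and $\Upsilon_i(\tilde y_i)$ are $O(\omega)$ in $L^4$.

The right side of (C.4) is a product density times $|\Upsilon_i(y)|+|\Upsilon_i(\tilde y)|$. Condition on either coordinate, and apply Jensen's and Hölder's inequalities under this product density. This yields
$$\mathcal N(\Delta^{(1)}\mid A,h,y^1)+\mathcal N(\Delta^{(1)}\mid A,h,\tilde y)=O(\sqrt\Omega). \tag{C.5}$$

*Second coupling.* Let $\Xi$ record the indices $i$ with $(y_i,u_i^0)\notin\mathcal A$, together with the values $y_i$ at these indices. Since $\gamma$ vanishes off $\mathcal A$ and has mean zero, $(A,\Xi)$ has the same law under $P$ and $\bar Q$. Under $P$, the entries of $y$ are independent given $(A,\Xi)$.

Apply Fact 3 conditionally on $(A,\Xi)$. This produces $y^0$ with $(A,y^0)\sim P$ and with the same $\Xi$ as $\tilde y$. We draw it conditionally independently of $(h,y^1)$ given $(A,\tilde y)$.

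Put $\Delta^{(2)}:=T(\tilde y,u^0)-T(y^0,u^0)$. Then $|\Delta^{(2)}_i|\le2L\,\mathbf 1\{\tilde y_i\ne y_i^0\}$. Fact 3, the chain rule and (C.2) give
$$\mathcal N(\Delta^{(2)}\mid A,\tilde y)\le4L\sqrt{\epsilon\Omega},\qquad\mathcal N(\Delta^{(2)}\mid A,y^0)\le4L\sqrt{\epsilon\Omega}. \tag{C.6}$$

*Combination.* Let $\mathcal F_0:=\sigma(A,y^0)$ and $\mathcal F_1:=\sigma(A,h,y^1)$. Monotonicity of $\mathcal N$ and conditional independence give
$$\mathcal N(\Delta^{(1)}\mid\mathcal F_0)\le\mathcal N(\Delta^{(1)}\mid A,h,\tilde y),\qquad\mathcal N(\Delta^{(2)}\mid\mathcal F_1)\le\mathcal N(\Delta^{(2)}\mid A,\tilde y).$$
Put $\Delta:=\Delta^{(1)}+\Delta^{(2)}=T(y^1,u^1)-T(y^0,u^0)$. The vector $d$ is $\mathcal F_1$-measurable, with $\mathbb E\|d\|^2\le2\alpha^2\Omega$. So (C.3), (C.5) and (C.6) yield
$$\mathcal N(\Delta\mid\mathcal F_0)+\mathcal N(\Delta\mid\mathcal F_1)=O(\sqrt\Omega),\qquad\mathbb E|\langle\Delta^{(2)},d\rangle|\le\tfrac12g_0\Omega. \tag{C.7}$$

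**Step 5: the main term.** Since $\mathbb E[d_i\mid u_i^1,y_i^1]=(1-\rho)u_i^1$, we have
$$\mathbb E[T(y_i^1,u_i^1)d_i]=(1-\rho)K .$$
Since $\chi$ is odd and $z_i$ is independent of $u_i^0$,
$$\mathbb E[T(\tilde y_i,u_i^0)d_i]=-(1-\rho)K+\alpha\omega^2(1+\epsilon)\sqrt{V_L}.$$
As $2(1-\rho)\sim\alpha^2\omega^2$, it follows that $\mathbb E\langle\Delta^{(1)},d\rangle\le(-4g_0+o(1))\Omega$. Given $h$, the summands $\Delta^{(1)}_id_i$ are i.i.d. with second moment $O(\omega^2)$, and their law does not depend on $h$. Chebyshev's inequality gives
$$\mathbb P\big(\langle\Delta^{(1)},d\rangle\le-3g_0\Omega\big)\to1. \tag{C.8}$$

**Step 6: conclusion.** For $r=0,1$, let $e^r:=A(\hat x^r-x^r)$, which is $\mathcal F_r$-measurable. For $\theta\in(0,1)$, let $\mathcal S$ be the event that both minimizers exist and $\|e^0\|^2,\|e^1\|^2<\theta\Omega$.

On $\mathcal S$, (C.1) and the Lipschitz property give $0\le\langle\Delta^{(1)},d\rangle+\mathcal R$, where
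$$\mathcal R:=|\langle\Delta^{(2)},d\rangle|+|\langle\Delta,e^0\rangle|+|\langle\Delta,e^1\rangle|+\beta_T(\|e^0\|+\|e^1\|)(\|d\|+\|e^0\|+\|e^1\|).$$
Apply (C.3) to $e^r\mathbf 1\{\|e^r\|^2<\theta\Omega\}$ and use (C.7). This gives
$$\mathbb E[\mathcal R\mathbf 1_{\mathcal S}]\le\big(g_0/2+C_1\sqrt\theta\big)\Omega,$$
with $C_1$ independent of $\theta$ and $R$. Choose $\theta$ with $C_1\sqrt\theta\le g_0/2$. By (C.8) and Markov's inequality, $\mathbb P(\mathcal S)\le\frac13+o(1)$.

So $\mathbb P(\|e^r\|^2\ge\theta\Omega)\ge\frac13-o(1)$ for $r=0$ or for $r=1$. In the second case the same bound holds for some fixed value of $h$. Since $\Omega\ge s\log(n/s)$, the theorem follows. ∎

## Appendix D. Proof of Proposition 2

Define $\mathsf P\varphi:=\mathbb E[\mathbb E[\varphi(U)\mid Y]\mid U]$ on the square-integrable functions of $U$. This is a self-adjoint positive semidefinite contraction, and it is the transition operator of $(U_k)$. Let $\mathrm{id}(u):=u$, and let $\varsigma$ be the spectral measure of $\mathsf P$ at $\mathrm{id}$. Then
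$$\mathcal G=\sum_{k\ge1}\langle\mathrm{id},\mathsf P^k\mathrm{id}\rangle=\int_{[0,1]}\frac{\lambda}{1-\lambda}\,d\varsigma(\lambda).$$
For $z\in(0,1)$, put
$$\varphi_z:=\sum_{k\ge0}z^k\mathsf P^k\mathrm{id},\qquad t_z(Y):=\mathbb E[\varphi_z(U)\mid Y].$$
Then $\mathbb E[t_z\mid U]=\mathsf P\varphi_z$, and
$$V(t_z)=\int\frac{\lambda(1-\lambda)}{(1-z\lambda)^2}\,d\varsigma\ \le\ K(t_z)=\int\frac{\lambda}{1-z\lambda}\,d\varsigma\ \uparrow\ \mathcal G\quad(z\uparrow1). \tag{D.1}$$

For bounded $t$, the function $\bar t(u):=\mathbb E[t(Y)\mid U=u]$ is $C^1$, with $\bar t'=\mathbb E[t\psi\mid U=u]$. Gaussian integration by parts gives
$$K(t)=\mathbb E\bar t'(U)=\mathbb E[t\psi]. \tag{D.2}$$
The identity $K(t)=\mathbb E[t\psi]$ extends to all square-integrable $t(Y)$. Together with (D.1), it gives
$$0\le\mathbb E(t_z-\mathsf P\varphi_z-\psi)^2=V(t_z)-2K(t_z)+\mathcal I\le\mathcal I-K(t_z). \tag{D.3}$$
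Hence $\mathcal G\le\mathcal I$. In particular $\varsigma(\{1\})=0$, so $(1-z)\varphi_z\to0$ in $L^2$.

Suppose that $\mathcal G=0$. Then $\mathbb E[U\mid Y]=0$, so $K(t)=0$ for every $t$. By (D.2) and Fact 4, $\bar t$ is constant for every bounded nondecreasing $t$. The channel then does not depend on $u$, contradicting $\mathcal I>0$. Thus $\mathcal G>0$.

Let $\mathcal M_U$ and $\mathcal M_Y$ be the $L^2$ closures of the cones of bounded nondecreasing functions of $U$ and of $Y$. By Fact 4, conditional expectation maps each cone into the other. So $\varphi_z\in\mathcal M_U$ and $t_z\in\mathcal M_Y$.

**(Proof of (a))** Given $Y$, a nonincreasing and a nondecreasing function of $U$ have nonpositive covariance. Hence $\mathbb E[T\varphi_z]\le\mathbb E[Tt_z]$. Since $\mathrm{id}=\varphi_z-z\mathsf P\varphi_z$,
$$K(T)\le\mathbb E[T(t_z-\mathsf P\varphi_z)]+(1-z)\,\mathbb E[T\,\mathsf P\varphi_z].$$
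The variable $t_z-\mathsf P\varphi_z$ has mean zero given $U$. So the first term is at most $\sqrt{V(T)V(t_z)}\le\sqrt{V(T)\,\mathcal G}$. The second term tends to zero as $z\uparrow1$.

**(Proof of (b))** By (D.2), $0<K(t_z)^2\le V(t_z)\mathcal I$, so $V(t_z)>0$. By (D.1),
$$K(t_z)/\sqrt{V(t_z)}\ge\sqrt{K(t_z)}\to\sqrt{\mathcal G}.$$
Both $K$ and $V$ are continuous on $L^2$, and $t_z\in\mathcal M_Y$. So the supremum is at least $\sqrt{\mathcal G}$. Part (a) gives the reverse inequality.

**(Proof of (c))** Only the case of equality remains. Suppose that $\mathcal G=\mathcal I$. By (D.3) and $p>0$, along a sequence $z\uparrow1$ we have $t_z(y)-\mathsf P\varphi_z(u)\to\psi(y,u)$ for almost every $(y,u)$. By Fubini's theorem there is $(y_0,u_0)$ with
$$\psi(y,u)=\psi(y,u_0)+\psi(y_0,u)-\psi(y_0,u_0)\quad\text{almost everywhere.}$$
By continuity in $u$, for $\nu$-almost every $y$ this holds for all $u$. Integrating in $u$ gives a natural exponential family.

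Conversely, let $\psi=t(y)-M'(u)$, and let $t^L$ be $t$ clipped to $[-L,L]$. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $U$. By (D.2),
$$K(t^L)=\tfrac12\mathbb E\big[(t^L(Y)-t^L(\tilde Y))(t(Y)-t(\tilde Y))\big]\ge V(t^L).$$
Part (a) then gives $K(t^L)\le\mathcal G$. By monotone convergence $K(t^L)\uparrow\mathcal I$, so $\mathcal G=\mathcal I$. ∎

## Appendix E. Proof of the lower bound in Theorem 4(a)

Use the signals of Step 2 in Appendix C, and let $y^1$ be an observation of $x^1$. By Fact 2(b),
$$I(h;A,y^1)\le m\,\mathbb E\big[\ell_0(y_1^1,u_1^0)-\ell_0(y_1^1,u_1^1)\big].$$
The triple $(y_1^1,u_1^1,d_1)$ has the law of $(Y,U,(1-\rho)U+\alpha\omega Z)$, with $Z\sim N(0,1)$ independent of $(Y,U)$. Expand $\ell_0$ at $u_1^1$. The first-order term has mean zero. By Assumption 1 and dominated convergence,
$$I(h;A,y^1)\le(\alpha^2\mathcal I+o(1))\,\Omega/2=(\alpha^2\mathcal I+o(1))\,k\log N .$$

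Given any estimator $\hat x$, estimate $j_l$ by the position of the largest entry of $\hat x$ in the $l$-th block. Put $2\theta_0:=1-\alpha^2\mathcal I>0$. By Fact 2(a), the expected fraction of wrong blocks is at least $2\theta_0-o(1)$. So this fraction is at least $\theta_0$ with probability at least $\theta_0-o(1)$.

Each wrong block contributes at least $\alpha^2\tau^2/2$ to $\|\hat x-x^1\|^2$. Hence, for some fixed $h$,
$$\mathbb P\Big(\|\hat x-x^1\|^2\ge\tfrac12\theta_0\alpha^2\,s\log(n/s)/m\Big)\ge\theta_0-o(1).\qquad∎$$
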